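# Stationary Points from $\tilde O(\sqrt n/\varepsilon^2)$ Examples: Zeroth-Order Optimization with Bounded Noise via Residual Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning passes over the same examples hundreds of times, while its usual analysis spends a fresh minibatch on every update. For a smooth nonconvex population loss in $n$ dimensions, one-pass methods need order $\varepsilon^{-4}$ examples to guarantee gradient norm $\varepsilon$, and uniform convergence needs order $n\varepsilon^{-2}$. We prove that $\tilde O(\sqrt n\,\varepsilon^{-2})$ examples suffice when the per-example gradient noise is bounded. The algorithm uses only exact loss values, updates the parameters in place, and makes as many evaluations as ZO-SGD up to logarithms. If every example loss is also smooth, a variant needs $\tilde O(\sqrt n\,\varepsilon^{-3/2}+\varepsilon^{-2})$ examples. If instead a reference distribution at bounded KL divergence is known, $\tilde O(\varepsilon^{-2})$ examples suffice, with polylogarithmic dependence on $n$. All three results rest on a filter that reweights a chain of batches until they agree. It answers $k$ adaptive bounded statistical queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ examples, improving the standard $\tilde O(\sqrt k/\alpha^2)$ bound.

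## 1. Introduction

ZO optimizers such as MeZO (Malladi et al., 2023) fine-tune a model with forward passes alone. They take many small steps, usually on little data. Feng and Huang (2026), for example, run up to 20,000 steps of batch size 16 on at most 1,000 examples.

Feng and Huang question the "one batch, one update" paradigm. Their optimizer BSZO uses a Kalman filter to fuse several finite differences from one batch. Its analysis, however, assumes a new batch at every step. However many directions are fused, their Theorem 4.2 requires at least order $\varepsilon^{-4}$ batches to guarantee gradient norm $\varepsilon$.

The underlying question is therefore how many updates a dataset can support. Once the parameters depend on the data, finite differences computed on those data are biased. There are three standard responses:

- Never reuse an example.
- Collect enough examples that the empirical gradient is accurate everywhere.
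- Add enough noise that the bias stays below the target accuracy.

The third has sample complexity equal to the geometric mean of the first two, so it never beats both (Table 1).

We propose **Residual-Reweighted Zeroth-Order optimization (RRZO)**, which lets the bias grow far beyond the target accuracy and then corrects it. The data are split into a logarithmically long chain of batches, and only the first batch answers the optimizer. When two neighboring batches disagree on a finite difference, both are reweighted. Each correction raises a potential, and that potential is bounded by the little information released about each example. The number of corrections allowed falls geometrically along the chain. With good probability the last batch is never corrected, and it ties all the others to the population.

Our contributions, all under bounded gradient noise, are the following.

1. RRZO finds an $\varepsilon$-stationary point of a smooth population loss from $\tilde O(\sqrt n/\varepsilon^2)$ examples (Theorem 4.3). This beats both one pass and uniform convergence for $1\ll n\ll\varepsilon^{-4}$. We know of no earlier general bound with the optimal exponent in $\varepsilon$ and sublinear dependence on $n$.
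2. For smooth example losses, the bound becomes $\tilde O(\sqrt n/\varepsilon^{3/2}+1/\varepsilon^2)$ (Theorem 4.4). This is optimal up to logarithms for $n\lesssim1/\varepsilon$.
3. Given a reference distribution at bounded KL divergence, the whole optimization costs as many examples as estimating one gradient, up to logarithms (Theorem 4.5).
4. The underlying filter attains, up to logarithms, the optimal sample complexity of adaptive statistical queries on unrestricted domains (Theorem 4.1 and Corollary 4.2).

**Table 1.** Examples sufficient for an $\varepsilon$-stationary point, omitting logarithms and problem constants.

| Method | Smooth population loss | Smooth example losses |
|---|---|---|
| One pass | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ |
| Uniform convergence | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| Our optimizers with the mechanism of Bassily et al. (2016) | $\sqrt n\,\varepsilon^{-3}$ | $\sqrt n\,\varepsilon^{-5/2}$ |
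| **This paper** | $\sqrt n\,\varepsilon^{-2}$ | $\sqrt n\,\varepsilon^{-3/2}+\varepsilon^{-2}$ |

## 2. Related Work

**Stationary points of a population loss.** The one-pass rates are due to Ghadimi and Lan (2013) and Fang et al. (2018). Arjevani et al. (2023) prove them optimal in the number of gradient queries. Chen et al. (2026) also count queries, in a model that allows examples to be revisited. We count distinct examples, as Foster et al. (2019) do for convex problems, so these lower bounds do not apply. Mei et al. (2018) prove uniform convergence of gradients on bounded domains under regularity assumptions. The private algorithm of Arora et al. (2023) has a $\sqrt n$ term, but its population guarantee also retains the one-pass term $\varepsilon^{-3}$.

**Adaptive data analysis.** Dwork et al. (2015) used differential privacy to reuse a holdout set. Bassily et al. (2016) answer $k$ adaptive queries from $\tilde O(\sqrt k/\alpha^2)$ examples. The fingerprinting lower bound is $\Omega(\sqrt k/\alpha)$ (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Lyu and Talwar (2025) prove stronger lower bounds for mechanisms that must also be accurate on the empirical distribution, which our filter need not be. For distributions that are dense in a known reference, Huh (2026) obtains $\alpha^{-4}$ dependence and leaves a gap to $\alpha^{-2}$. The proof of Theorem 4.5 closes that gap up to polylogarithmic factors.

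**Techniques.** Reweighting a sample to match other estimates goes back to survey calibration (Deville and Särndal, 1992). Our stability lemma combines three known ideas: amplification by subsampling (Kasiviswanathan et al., 2011), moments of the privacy loss (Bun and Steinke, 2016), and charging only positive tests (Cohen and Lyu, 2023). The optimizers borrow comparison-based steps (Bergou et al., 2020), random rotations (Feldman et al., 2017), tree-based variance reduction (Arora et al., 2023) and multiplicative weights (Hardt and Rothblum, 2010). The new ingredients are the chain of mutually reweighted batches and its potential.

## 3. Method

### 3.1 Preliminaries

Examples $\xi$ are drawn independently from an unknown distribution $P$. Write $P\phi=\mathbb E_{\xi\sim P}\phi(\xi)$. The objective is
$$\mathcal L(\theta)=\mathbb E_{\xi\sim P}\,\ell(\theta;\xi),\qquad\theta\in\mathbb R^n .$$
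An *evaluation* returns $\ell(\theta;\xi)$ exactly, for one $\theta$ and one stored example. A point is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(\theta)\|\le\varepsilon$.

**Assumption 3.1.** The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.

**Assumption 3.2.** For every $\xi$, the function $\ell(\cdot;\xi)-\mathcal L$ is $\sigma$-Lipschitz.

Assumption 3.2 is stronger than the bounded variance assumed by Feng and Huang. It holds with $\sigma=2G$ for $G$-Lipschitz losses.

The constants $L,\Delta,\sigma$ are known, and we take $0<\varepsilon\le\min\{\sigma,L\Delta/\sigma\}$. The notation $\tilde O$ hides absolute constants and powers of logarithms of the parameters, including $n$. The function $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Definition 3.3.** A *$(k,K)$-analyst* submits functions $\phi$ with values in $[-1,1]$ and receives one bit for each. Each query may depend on $P$, on earlier answers, and on randomness independent of the data. The analyst stops after at most $k$ queries and at most $K$ answers equal to 1. The answer 1 is *$\alpha$-correct* if $P\phi\ge-\alpha$. The answer 0 is *$\alpha$-correct* if $P\phi\le\alpha$.

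### 3.2 Reweighted Estimation

Fix $1\le K\le k$ and $\alpha,\delta\in(0,1)$. With $C_0$ a sufficiently large absolute constant, set
$$\Lambda=\Big\lceil\log_2\frac{4k}{\alpha\delta}\Big\rceil,\quad J=\big\lceil\log_2(2\min\{K,\alpha^{-2}\})\big\rceil,\quad W_0=2^J,\quad A=\sqrt K+\frac1\alpha,$$
$$\tau=\frac{\alpha}{5J},\quad\beta=\frac{\tau}{C_0\Lambda},\quad b=\Big\lceil\frac{C_0\Lambda}{\tau^2}\Big\rceil,\quad m=\Big\lceil\frac{C_0\Lambda^2A}{\beta\sqrt\delta}\Big\rceil .$$
Note that $J\le\Lambda$ and $W_0\le4K\le2^\Lambda$.

The filter holds independent batches $S_1,\dots,S_{J+1}$ of $m$ examples each. Batch $j$ has a score function $h_j$, initially zero, and estimates $P\phi$ by
$$R_j(\phi)=\frac1m\sum_{\xi\in S_j}\big(1-\operatorname{clip}h_j(\xi)\big)\,\phi(\xi).$$
The weights lie in $[0,2]$. Only the values of $h_j$ on $S_j$ are stored.

The estimates are read through randomized tests. Let $u$ be either $R_1(\phi)$ or $\pm(R_j(\phi)-R_{j+1}(\phi))-2\tau$. The procedure $\mathrm{Test}(u)$ replaces each batch average in $u$ by an average over $b$ new draws, with replacement, from that batch. Call the result $\hat u$. The test returns 1 with probability $1/(1+e^{-\hat u/\beta})$, and it reveals nothing else.

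### 3.3 Residual Update

We call the pair of batches $(j,j+1)$ *edge $j$*. Its residual is $R_j-R_{j+1}$.

> **Algorithm 1: Residual filter**
>
> Initialize $h_j\equiv0$ for all $j$, and $W=0$. On each query $\phi$:
>
> 1. For $j=1,\dots,J$ and $s=\pm1$, run $\mathrm{Test}\big(s(R_j(\phi)-R_{j+1}(\phi))-2\tau\big)$. Stop at the first test that returns 1.
> 2. If the test $(j,s)$ returned 1, edge $j$ *fires*:
> $$h_j\leftarrow h_j+s\tau\phi,\qquad h_{j+1}\leftarrow h_{j+1}-s\tau\phi/2,\qquad W\leftarrow W+2^j.$$
> Abort if $W\ge W_0$. Otherwise return to line 1.
> 3. If every test returned 0, answer $\mathrm{Test}(R_1(\phi))$.

The factor $1/2$ maintains the identity
$$\sum_{j=1}^{J+1}2^jh_j\equiv0. \tag{1}$$
This identity cancels the unknown distribution $P$ in the analysis. The filter therefore never has to decide which of two disagreeing batches is right.

### 3.4 Algorithm

Set
$$a=\frac{\varepsilon}{100},\quad B=\sigma\sqrt{2\ln(2\sigma/a)},\quad\mu=\frac a{Ln},\quad\eta=\frac{2a}{Ln},\quad k=\Big\lceil\frac{\Delta}{\eta a}\Big\rceil .$$

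> **Algorithm 2: RRZO**
>
> Start Algorithm 1 with $K=k$, $\alpha=a/(2B)$ and $\delta=1/10$. Draw $t^*$ uniformly from $\{0,\dots,k-1\}$. For $t=0,\dots,t^*-1$:
>
> 1. Draw $z_t\sim\mathcal N(0,I_n)$ and define
> $$D_t(\xi)=\frac{\ell(\theta_t+\mu z_t;\xi)-\ell(\theta_t-\mu z_t;\xi)}{2\mu}.$$
> 2. Submit $\phi_t=\operatorname{clip}(D_t/(2B))$. Let $s_t=1$ if the answer is 1, and $s_t=-1$ otherwise.
> 3. Set $\theta_{t+1}=\theta_t-\eta s_tz_t$.
>
> Return $\theta_{t^*}$.

If $z_t$ is regenerated from a seed, as in MeZO, the algorithm stores only the parameters, that seed, and $O(1)$ scalars per example.

## 4. Theoretical Analysis

The proofs of the theorems are in Appendix A.

**Theorem 4.1 (Filter).** Against any $(k,K)$-analyst, with probability at least $1-\delta$, Algorithm 1 does not abort and all its answers are $\alpha$-correct. It uses
$$O\Big(\frac{\Lambda^5}{\sqrt\delta}\Big(\frac{\sqrt K}{\alpha}+\frac1{\alpha^2}\Big)\Big)$$
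examples, and $O(\Lambda^4\delta^{-1/2}k/\alpha^2)$ evaluations of a query on an example.

**Corollary 4.2.** The means of $k$ adaptively chosen $[-1,1]$-valued functions can all be estimated within $3\alpha$, with probability at least $1-\delta$, from $\tilde O(\delta^{-1/2}(\sqrt k/\alpha+\alpha^{-2}))$ examples and $\tilde O(\delta^{-1/2}k/\alpha^2)$ evaluations.

*Proof.* Bisect $[-1,1]$, submitting $(\phi-c)/2$ at each midpoint $c$. Correct answers keep $P\phi$ within $2\alpha$ of the current interval. After $\lceil\log_2(1/\alpha)\rceil$ rounds, the midpoint is within $3\alpha$ of $P\phi$. ∎

For constant $\delta$, the two terms match the fingerprinting lower bound and the cost of a single query, up to logarithms.

**Theorem 4.3 (Main theorem).** Under Assumptions 3.1 and 3.2, RRZO returns an $\varepsilon$-stationary point with probability at least $3/4$. It uses
$$\tilde O\Big(\frac{\sigma\sqrt{nL\Delta}}{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^2}\Big)\ \text{examples and}\quad\tilde O\Big(\frac{nL\Delta\sigma^2}{\varepsilon^4}\Big)\ \text{evaluations}.$$

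**Theorem 4.4 (Smooth example losses).** Suppose Assumptions 3.1 and 3.2 hold and every $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz. Then a ZO algorithm returns an $\varepsilon$-stationary point with probability at least $3/4$, using
$$\tilde O\Big(\sqrt{\frac{nL\Delta\sigma}{\varepsilon^3}}+\frac{\sigma^2}{\varepsilon^2}\Big)\ \text{examples and}\quad\tilde O\Big(\frac{nL\Delta\sigma}{\varepsilon^3}\Big)\ \text{evaluations}.$$

This variant stores gradient estimates, so it is not in place. In both theorems, the first term is the geometric mean of $n$ and the one-pass sample complexity.

**Theorem 4.5 (Reference distribution).** Suppose Assumptions 3.1 and 3.2 hold. Suppose also that the algorithm can compute expectations under a distribution $Q$ with $\mathrm{KL}(P\|Q)\le D$, where $D$ is known. Then
$$\tilde O\big(\sqrt{1+D}\;\sigma^2/\varepsilon^2\big)$$
examples from $P$ suffice to find an $\varepsilon$-stationary point with probability at least $3/4$.

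Here $n$, $L$ and $\Delta$ enter only through logarithms. In classification with $c$ classes and a known input distribution, attaching uniformly random labels to the inputs gives $D\le\ln c$.

**Remark 4.6 (The term $\sigma^2/\varepsilon^2$ is necessary).** Let $\varepsilon\le\min\{\sigma/8,\sqrt{L\Delta/2}\}$ and $\theta_0=0$, and let $x$ be the first coordinate of $\theta$. Take $\ell=Lx^2/2-\sigma\xi x/2$, where $\xi\in\{\pm1\}$ has mean $4\varepsilon/\sigma$ or $-4\varepsilon/\sigma$. Both instances satisfy the hypotheses of Theorems 4.3–4.5, with $Q$ uniform and $D=1$. The sign of $x$ at an $\varepsilon$-stationary point identifies the instance. Distinguishing these two coins takes $\Omega(\sigma^2/\varepsilon^2)$ tosses. Hence, up to logarithms, Theorem 4.4 is optimal for $n\le\sigma^3/(L\Delta\varepsilon)$, and Theorem 4.5 is optimal for constant $D\ge1$.

## 5. Conclusion

With bounded gradient noise, reweighting makes the reuse of data provably useful in nonconvex optimization. It reduces the dimension factor of uniform convergence from $n$ to $\sqrt n$, at a polylogarithmic cost in forward passes relative to ZO-SGD.

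We do not prove that $\sqrt n$ is necessary, and we do not treat noise with only bounded variance or rounded loss values. The logarithmic factors are not optimized, and we make no empirical claims.

## A. Theoretical Proofs

Besides Hoeffding's inequality and lemma, we use two standard concentration bounds.

- If $f$ is $\sigma$-Lipschitz and $z\sim\mathcal N(0,I_n)$, then $\Pr(|f(z)-\mathbb Ef|>t)\le2e^{-t^2/(2\sigma^2)}$.
- If $u$ is uniform on the unit sphere and $\|v\|\le G$, then $\Pr(\sqrt n\,|\langle u,v\rangle|>t)\le2e^{-t^2/(2G^2)}$.

### A.1 Auxiliary Lemmas

The *transcript* consists of the analyst's randomness and the outcomes of all tests. It excludes the indices drawn inside the tests. It determines all queries, and it determines every $h_j$ as a function on the whole example space.

The abort rule gives $W\le2W_0$ on every transcript. Hence edge $j$ fires at most $2W_0/2^j$ times, and there are at most $W_0$ firings in total. Among the tests that read $S_j$, the number returning 1 is therefore at most
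$$K_j:=6W_0/2^j+K\,\mathbf 1\{j=1\}\le13K .$$
Since $\tau\le1$, we also have $|h_j|\le W_0$.

Put
$$\gamma=\frac{16}{m\beta}\le\frac{16\sqrt\delta}{C_0\Lambda^2A}. \tag{2}$$

**Lemma A.1 (Sensitivity of one test).** Fix the transcript so far. Replacing one example changes the log-odds that the next test returns 1 by at most $\gamma$.

*Proof.* Suppose the test reads the affected batch, since otherwise nothing changes. Switch its $b$ draws from the old batch to the new one, one draw at a time.

Condition on all the other draws. The probability of returning 1 is then a function $g(v)$ of the weighted value $v\in[-2,2]$ of the current draw. The logarithm of the logistic function is 1-Lipschitz, and $b\beta\ge1/\tau\ge4$. Thus
$$\max g/\min g\le e^{4/(b\beta)}\le1+8/(b\beta).$$
The replaced example is drawn with probability $1/m$. So one switch multiplies the mean of $g$ by at most $1+8/(b\beta m)$, and all $b$ switches multiply it by at most $e^{8/(m\beta)}$.

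The same bound holds for the probability of returning 0, and with the two datasets exchanged. ∎

**Lemma A.2 (Stability of the transcript).** Let $S$ and $S'$ differ in one example of batch $j$. Let $r$ be the likelihood ratio of the transcript under $S$ to that under $S'$. If $|\lambda|\ge1$ and $|\lambda|\gamma\le1/4$, then
$$\mathbb E_{S'}\,r^\lambda\le\exp(3\lambda^2\gamma^2K_j).$$

*Proof.* Tests that do not read batch $j$ contribute a factor 1 to $r$. Consider a test that does. Given the past, let its outcome $Y$ have mean $p$ under $S'$. Its log-odds under $S$ are larger by some $x$ with $|x|\le\gamma$. Its contribution to $r$ is
$$\rho=\frac{e^{xY}}{1+p(e^x-1)}.$$

Put $c=3\lambda^2\gamma^2$ and $y=\lambda(e^x-1)$. Then $|y|\le\frac54|\lambda x|\le\frac12$ and $|y-\lambda x|\le|\lambda|x^2$. Therefore
$$\ln(1+y)\ge y-y^2\ge\lambda x-c .$$
Bernoulli's inequality, which is valid for $\lambda\notin(0,1)$, now gives
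$$\mathbb E_{S'}\big[\rho^\lambda e^{-cY}\,\big|\,\text{past}\big]=\frac{1+p(e^{\lambda x-c}-1)}{(1+p(e^x-1))^\lambda}\le\frac{1+py}{1+py}=1 .$$
The product of the factors $\rho^\lambda e^{-cY}$ is thus a supermartingale, and the number of tests is bounded. Since $\sum Y\le K_j$ on every transcript, the claim follows. ∎

Define
$$H(x)=\int_0^x\operatorname{clip}(t)\,dt,\qquad\Omega(x)=x-H(x).$$
The derivative $\Omega'=1-\operatorname{clip}$ is the weight used in $R_j$, and it is 1-Lipschitz. Let $\hat P_j$ be the empirical distribution of $S_j$.

**Lemma A.3 (Overfitting of the scores).** At the end of the interaction, whether or not it aborts,
$$\mathbb E\big[\hat P_j\Omega(h_j)-Ph_j\big]\le24\gamma^2K_j+3W_0\,2^{-10\Lambda}.$$

*Proof.*

**Step 1: Change of measure.** Fix a position in batch $j$, and call its example $\xi$. Obtain $S'$ from $S$ by replacing $\xi$ with an independent copy. Let $\mathbb E'$ and $\Pr'$ refer to drawing $S$ and $S'$ and generating the transcript from $S'$. Under this law the transcript has its usual distribution and is independent of $\xi$. By symmetry among the positions,
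$$\mathbb E\big[\hat P_j\Omega(h_j)-Ph_j\big]=\mathbb E'\big[r\,\Omega(h_j(\xi))-h_j(\xi)\big].$$

**Step 2: A pointwise bound.** For $|y|\le1$ we have $\sup_x(yx-H(x))=y^2/2$. If $r\ge1/2$, we may take $y=(r-1)/r$, and so
$$r\Omega(x)-x=r\,(yx-H(x))\le\frac{(r-1)^2}{2r}\le(r-1)^2 .$$
If $r<1/2$, then $r\Omega(x)-x=(r-1)x-rH(x)\le|x|$. The expectation in Step 1 is therefore at most
$$\mathbb E'(r-1)^2+W_0\,{\Pr}'(r<1/2).$$

**Step 3: Moments.** By (2) and $K_j\le13A^2$, for $C_0$ large we have
$$10\Lambda\gamma\le\tfrac14,\qquad3(10\Lambda)^2\gamma^2K_j\le1 .$$
Lemma A.2 with $\lambda=2$, together with $\mathbb E'r=1$, gives
$$\mathbb E'(r-1)^2\le e^{12\gamma^2K_j}-1\le24\gamma^2K_j.$$
Lemma A.2 with $\lambda=-10\Lambda$ and Markov's inequality give $\Pr'(r<1/2)\le e\,2^{-10\Lambda}$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: The tests are reliable.** Call $\mathrm{Test}(u)$ *unreliable* if it returns 1 with $u<-\tau$, or returns 0 with $u>\tau$. Given the data and the past, Hoeffding's inequality bounds the probability of this by
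$$\Pr(|\hat u-u|>\tau/2)+e^{-\tau/(2\beta)}\le2e^{-b\tau^2/64}+e^{-C_0\Lambda/2}.$$
There are at most $2J(k+W_0)+k\le11\Lambda k$ tests. Let $\mathcal R$ be the event that none is unreliable. For $C_0$ large, $\Pr(\mathcal R^c)\le2^{-10\Lambda}\le\delta/4$.

**Step 2: Every reliable firing raises a potential.** Define
$$\Phi=\sum_{j=1}^{J+1}2^j\,\hat P_j\Omega(h_j),$$
which starts at zero. We have $\Omega(x+y)\ge\Omega(x)+\Omega'(x)y-y^2/2$. So a firing $(j,s)$ changes $\Phi$ by at least
$$2^j\Big(s\tau R_j-\frac{\tau^2}2\Big)+2^{j+1}\Big(-\frac{s\tau}2R_{j+1}-\frac{\tau^2}8\Big)=2^j\Big(\tau s(R_j-R_{j+1})-\frac34\tau^2\Big).$$
On $\mathcal R$, a firing implies $s(R_j-R_{j+1})\ge\tau$, so the change is at least $2^j\tau^2/4$. In every case it is at least $-2^j$, because $|R_j|\le2$ and $\tau\le1/5$.

The final potential is thus at least $\tau^2W/4$ on $\mathcal R$, and at least $-2W_0$ always. Hence
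$$\mathbb E\Phi\ge\frac{\tau^2W_0}{4}\Pr(\text{abort},\mathcal R)-2W_0\,2^{-10\Lambda}. \tag{3}$$

**Step 3: The potential stays small.** By (1), $\Phi=\sum_j2^j\big(\hat P_j\Omega(h_j)-Ph_j\big)$. Also,
$$\sum_j2^jK_j\le12JW_0+2K,\qquad\sum_j2^j\le4W_0 .$$
Combining Lemma A.3 with (3) gives
$$\Pr(\text{abort},\mathcal R)\le\frac{100J^2}{\alpha^2}\Big[24\gamma^2\Big(12J+\frac{2K}{W_0}\Big)+(12W_0+2)\,2^{-10\Lambda}\Big].$$

The choice of $W_0$ gives $2K/(W_0\alpha^2)\le\max\{K,\alpha^{-2}\}\le A^2$. The first term is therefore $O(J^3A^2\gamma^2)$. By (2), it is at most $\delta/8$ for $C_0$ large.

For the second term, use $2\le W_0\le2^\Lambda$ and $1/\alpha\le\delta2^\Lambda/4$. It is at most $82\Lambda^2\delta^22^{-7\Lambda}\le\delta/8$, since $\Lambda\ge2$.

**Step 4: The last batch is accurate.** Consider a modified run, with the same random choices, in which every test on edge $J$ is forced to return 0. Its queries are independent of $S_{J+1}$. By Hoeffding's inequality, all of them satisfy $|\hat P_{J+1}\phi-P\phi|\le\tau$, except with probability $2ke^{-m\tau^2/2}\le\delta/4$.

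In the real run, a firing of edge $J$ causes an abort. So if the real run does not abort, it equals the modified run and $h_{J+1}\equiv0$.

**Step 5: Correctness.** Exclude the failure events of Steps 1, 3 and 4, whose total probability is less than $\delta$. When line 3 of Algorithm 1 is reached, every edge test has just returned 0. Thus $|R_j-R_{j+1}|\le3\tau$ for all $j$, and
$$|R_1(\phi)-P\phi|\le(3J+1)\tau .$$
The final test adds an error of at most $\tau$, and $(3J+2)\tau\le\alpha$.

**Step 6: Cost.** There are $(J+1)m$ examples, and $m=O(\Lambda^4A/(\alpha\sqrt\delta))$. The tests use at most $22\Lambda kb=O(\Lambda^4k/\alpha^2)$ evaluations. The firings use at most $2mW_0$ evaluations. Finally,
$$W_0A\le4\min\{K,\alpha^{-2}\}\,(\sqrt K+1/\alpha)\le8K/\alpha,$$
so $2mW_0=O(\Lambda^4\delta^{-1/2}K/\alpha^2)$. ∎

### A.3 Proof of Theorem 4.3

For the analysis, run all $k$ steps. From the first abort or incorrect answer onward, replace the answers by $\mathbf 1\{P\phi_t\ge0\}$. By Theorem 4.1, this changes the run with probability at most $1/10$. In the modified run, every answer is $\alpha$-correct.

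Fix a step, condition on the past, and drop the index $t$. Write
$$g=\nabla\mathcal L(\theta),\qquad\bar D=PD,\qquad\zeta=D-\bar D .$$

**Step 1: Finite-difference and clipping errors.** Smoothness of $\mathcal L$ gives
$$|\bar D-\langle g,z\rangle|\le L\mu\|z\|^2/2 .$$
For each $\xi$, the noise $\zeta(\xi)$ is an odd, $\sigma$-Lipschitz function of $z$. Put $e(z)=P\big[(|\zeta|-B)_+\big]$. Gaussian concentration gives
$$\mathbb E_z\,e(z)\le\int_B^\infty2e^{-u^2/(2\sigma^2)}\,du\le2\sigma e^{-B^2/(2\sigma^2)}=a .$$
Since $B\ge3\sigma\ge300a$, the event $\mathcal E=\{a+e(z)\ge B\}$ has probability at most $1/299$.

**Step 2: A wrong sign implies a small slope.** Suppose $\bar D\ge0$, and put $c=\min\{\bar D,B\}$. Clipping is monotone, so
$$2B\phi\ge2B\operatorname{clip}\Big(\frac{c+\zeta}{2B}\Big)\ge c+\zeta-(|\zeta|-B)_+ .$$
Thus $2B\,P\phi\ge c-e(z)$. If $s=-1$, correctness gives $2B\,P\phi\le a$. Outside $\mathcal E$, this forces $\bar D\le a+e(z)$. The case $\bar D\le0$ with $s=1$ is symmetric.

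Consequently, outside $\mathcal E$, the inequality $s\langle g,z\rangle<0$ implies
$$|\langle g,z\rangle|\le a+e(z)+L\mu\|z\|^2/2 .$$
In all cases,
$$s\langle g,z\rangle\ge|\langle g,z\rangle|-2\big(a+e(z)+L\mu\|z\|^2/2\big)-2|\langle g,z\rangle|\,\mathbf 1_{\mathcal E}.$$
Take expectations and apply Cauchy–Schwarz to the last term:
$$\mathbb E[s\langle g,z\rangle]\ge\Big(\sqrt{2/\pi}-\frac2{\sqrt{299}}\Big)\|g\|-5a\ge\frac23\|g\|-5a .$$

**Step 3: Descent and telescoping.** Since $L\eta^2n/2=\eta a$, smoothness gives
$$\mathbb E\,\mathcal L(\theta_{t+1})\le\mathbb E\,\mathcal L(\theta_t)-\eta\Big(\frac23\,\mathbb E\|\nabla\mathcal L(\theta_t)\|-6a\Big).$$
Summing over $t$ yields
$$\mathbb E\|\nabla\mathcal L(\theta_{t^*})\|\le\frac32\Big(\frac{\Delta}{\eta k}+6a\Big)\le0.105\,\varepsilon .$$
By Markov's inequality, the real run fails with probability at most $0.105+0.1<1/4$.

**Step 4: Cost.** We have $k=O(nL\Delta/\varepsilon^2)$ and $1/\alpha=\tilde O(\sigma/\varepsilon)$. Each value of $\phi_t$ costs two loss evaluations. Theorem 4.1 gives both stated bounds. ∎

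### A.4 Proof of Theorem 4.4

**Lemma A.4 (Vector queries).** Let $v_1,\dots,v_M$ be adaptively chosen $\mathbb R^n$-valued functions with $\|v_t(\xi)\|\le G$, and let $0<e\le G$. With probability at least $1-2\delta$, every $Pv_t$ can be estimated within Euclidean distance $e$ from
$$\tilde O\big(\delta^{-1/2}(\sqrt{nM}\,G/e+G^2/e^2)\big)$$
examples. The procedure uses $\tilde O(\delta^{-1/2}nMG^2/e^2)$ inner products $\langle u,v_t(\xi)\rangle$ with unit vectors $u$. Each inner product may be replaced by a deterministic approximation with error at most $e/(4\sqrt n)$.

*Proof.* Put $B'=G\sqrt{2\ln(64MG^2/(e^2\delta))}$. For each query $v$, draw a new uniformly random orthonormal basis $u_1,\dots,u_n$. Apply Corollary 4.2, with $\alpha=e/(6B')$, to the $nM$ functions
$$\operatorname{clip}\big(\sqrt n\,\langle u_i,v\rangle/B'\big).$$
With probability at least $1-\delta$, this estimates every $\sqrt n\,\langle u_i,Pv\rangle$ within $e/2+e/4+c_i$, where
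$$c_i=P\big[(\sqrt n\,|\langle u_i,v\rangle|-B')_+\big].$$
Jensen's inequality and spherical concentration give
$$\mathbb E\,c_i^2\le4G^2\exp\big(-B'^2/(2G^2)\big)=e^2\delta/(16M).$$
By Markov's inequality and a union bound, $n^{-1}\sum_ic_i^2\le e^2/16$ for all $M$ queries, except with probability $\delta$. The triangle inequality in the basis $(u_i)$ completes the proof. ∎

*Proof of Theorem 4.4.* Choose $q=2^I\in[\sigma/\varepsilon,2\sigma/\varepsilon)$, and put
$$e=\frac{\varepsilon}{4(I+1)},\qquad T=\Big\lfloor\frac{8L\Delta}{\varepsilon^2}\Big\rfloor .$$
Draw one extra example $\xi_0$. Run $I+1$ copies of Lemma A.4 on independent data, indexed by $i=0,\dots,I$, each with $\delta=1/(8(I+1))$. For each copy, $\xi_0$ and the other copies form part of the analyst.

**Step 1: The algorithm.** For $t=0,\dots,T$, compute an estimate $g_t$ as follows.

- If $q$ divides $t$, copy $I$ estimates the mean of $\nabla\ell(\theta_t;\xi)-\nabla\ell(\theta_t;\xi_0)$. Add $\nabla\ell(\theta_t;\xi_0)$ to obtain $g_t$.
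- Otherwise let $2^i$ be the largest power of two dividing $t$. Copy $i$ estimates the mean of $\nabla\ell(\theta_t;\xi)-\nabla\ell(\theta_{t-2^i};\xi)$. Add $g_{t-2^i}$ to obtain $g_t$.

If $\|g_t\|\le3\varepsilon/4$, return $\theta_t$. Otherwise set
$$\theta_{t+1}=\theta_t-\frac{\varepsilon}{2L}\,\frac{g_t}{\|g_t\|}.$$

All directional derivatives are computed by central differences of radius $e/(8L\sqrt n)$. Each has error at most $e/(16\sqrt n)$. We run Lemma A.4 at accuracy $e/2$, which tolerates the sum of two such errors. The vector $\nabla\ell(\theta_t;\xi_0)$ is computed coordinatewise, within $e/16$. So each of the two operations adds an error of at most $e$.

**Step 2: Correctness.** All copies succeed with probability at least $3/4$. Unrolling $g_t$ involves at most $I+1$ operations, so on this event $\|g_t-\nabla\mathcal L(\theta_t)\|\le\varepsilon/4$. Any returned point is then $\varepsilon$-stationary. Every step taken decreases $\mathcal L$ by at least
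$$\frac{\varepsilon}{2L}\cdot\frac\varepsilon2-\frac L2\Big(\frac{\varepsilon}{2L}\Big)^2=\frac{\varepsilon^2}{8L}.$$
The algorithm therefore returns by time $T$.

**Step 3: Cost.** The queries to copy $i$ have norm at most $2^{i+1}\varepsilon$. This follows from smoothness for $i<I$, and from Assumption 3.2 for $i=I$. There are at most $T/2^i+1$ such queries. This is $O(T/2^i)$, because $\varepsilon\le L\Delta/\sigma$ implies $T\ge q$.

Copy $i$ thus uses $\tilde O(\sqrt{nT2^i}+4^i)$ examples and $\tilde O(nT2^i)$ evaluations. Summing over $i$ gives $\tilde O(\sqrt{nTq}+q^2)$ examples and $\tilde O(nTq)$ evaluations. ∎

### A.5 Proof of Theorem 4.5

Steps 1–3 of Section A.3 use only that all $k$ answers are $\alpha_0$-correct with probability at least $9/10$, where $\alpha_0=a/(2B)$. We produce such answers while keeping the number of positive filter answers small. Run Algorithm 1 with
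$$\alpha=\alpha_0/9,\qquad K=\lfloor D/\alpha^2\rfloor+1,\qquad\delta=1/10,$$
and a budget of $2(k+K)$ queries.

**Step 1: Guess and check.** Maintain a distribution $Q_f$ with $dQ_f\propto e^f\,dQ$, starting from $f=0$. Given a query $\phi$ from Algorithm 2, compute $c=Q_f\phi$. For $s=\pm1$, submit to the filter the $[-1,1]$-valued function
$$\big(s(\phi-c)-6\alpha\big)/3 .$$
As soon as an answer is 1, set $f\leftarrow f+3\alpha s\phi$ and repeat with the same $\phi$. If both answers are 0, return $\mathbf 1\{c\ge0\}$.

Assume from now on that the filter's answers are $\alpha$-correct. Two zeros imply $|P\phi-c|\le9\alpha$. The returned bit is therefore $\alpha_0$-correct.

**Step 2: There are few updates.** An answer 1 implies $s(P\phi-c)\ge3\alpha$. By Hoeffding's lemma, the update changes $\mathrm{KL}(P\|Q_f)$ by
$$-3\alpha s\,P\phi+\ln Q_fe^{3\alpha s\phi}\le-3\alpha s(P\phi-c)+\tfrac92\alpha^2\le-\tfrac92\alpha^2 .$$
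This divergence starts at most at $D$ and is nonnegative. So fewer than $K$ updates occur, and neither budget of the filter is exhausted.

By Theorem 4.1, the number of examples is
$$\tilde O\big(\sqrt K/\alpha+\alpha^{-2}\big)=\tilde O\big(\sqrt{1+D}\;\sigma^2/\varepsilon^2\big).\qquad∎$$
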